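\documentclass[11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Lya}{\mathcal{L}^{\rm Lya}}
\newcommand{\Linf}{\mathcal{L}^{\infty}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
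\DeclareMathOperator{\spn}{span}

\begin{document}

\begin{frontmatter}

\title{Assignability of dichotomy spectrum by memoryless output feedback for discrete time-varying linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider discrete time-varying linear systems with inputs and outputs, whose coefficients are bounded and whose state matrices have bounded inverses. We give a necessary and sufficient condition for arbitrary assignability of the dichotomy spectrum by bounded, time-varying, memoryless output feedback. The condition is an inequality on time windows of fixed length. It holds if and only if a single such feedback brings the uniform growth rate below an explicit threshold. We also characterize when the closed loop can be made kinematically equivalent to any prescribed system with bounded and boundedly invertible coefficients. For state feedback, both conditions reduce to uniform complete controllability.
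\end{abstract}

\begin{keyword}
Time-varying systems \sep Dichotomy spectrum \sep Output feedback \sep Pole placement \sep Kinematic equivalence
\MSC[2020] 93B55 \sep 93B52 \sep 93C55 \sep 39A06 \sep 34D09
\end{keyword}

\end{frontmatter}

\section{Introduction}

The dichotomy spectrum, which goes back to Sacker and Sell \cite{SS}, takes the place of the eigenvalues in the uniform stability theory of time-varying systems. Assigning it by feedback is therefore a time-varying form of pole placement. Cuong and Doan \cite{CD} proved that, for a uniformly completely controllable system of dimension $d$, state feedback can produce any union of at most $d$ disjoint compact intervals as the dichotomy spectrum. Their proof builds on the pole placement theorem for Lyapunov exponents in \cite{BCMNP}. For one-sided systems, uniform complete controllability was later shown to be necessary as well \cite{BCCD}.

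These theorems require the whole state to be measured. In this paper only an output is available:
\[
x_{n+1}=A_nx_n+B_nu_n,\qquad y_n=C_nx_n .
\]
We assume throughout that $A_n$, $A_n^{-1}$, $B_n$ and $C_n$ are bounded. We ask for which systems a bounded memoryless feedback $u_n=U_ny_n$ can give the closed-loop system
\[
x_{n+1}=(A_n+B_nU_nC_n)x_n
\]
an arbitrary dichotomy spectrum. Uniform complete controllability and observability are not enough (Remark \ref{Examples}). Theorem \ref{MainA} shows that there is exactly one obstruction: some limit of time shifts of the system has two nested subspaces which no feedback can move, and no feedback can change the growth of volume in their quotient. If this does not occur, then every spectrum is assigned exactly. The closed loop can even be made kinematically equivalent to any constant positive diagonal matrix. No relation between the numbers of states, inputs and outputs is needed, and no periodicity or recurrence of the coefficients. Theorem \ref{MainB} determines when the closed loop can be made kinematically equivalent to every system with bounded and boundedly invertible coefficients.

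The closest earlier results on output feedback are the following. For time-invariant plants with scalar input and output, Aeyels and Willems \cite{AW} placed poles by periodic gains under nondegeneracy assumptions, and Artstein and Weiss \cite{ArW} studied steering the state to zero. Weiss \cite{We} gave sufficient conditions for steering the state of a time-varying plant with scalar input and output to zero. For time-varying plants with several inputs and outputs, \cite{CMNPZ1} gives sufficient conditions for \emph{local} assignability of the Lyapunov spectrum. We know of no earlier criterion for global assignability of the dichotomy spectrum by output feedback. For state feedback in discrete time, equivalence to an arbitrary system (global Lyapunov reducibility) is studied in \cite{CMNPZ2} for time-invariant plants. Corollary \ref{Special} gives it for all uniformly completely controllable time-varying plants of the above class.

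Section \ref{Section2} contains the definitions and the main results, and Section \ref{Section3} their proofs. Subsections \ref{SubAlgebra} and \ref{SubProducts} describe transition matrices that can be approximated on a window of fixed length. Subsection \ref{SubBounded} shows how to keep the approximation errors from accumulating. These tools are combined in Subsection \ref{SubProof}. The Appendix verifies the criteria for three special classes of systems.\\

\noindent
\textbf{Notations}: We use the Euclidean norm and its operator norm. The standard basis of $\R^d$ is $e_1,\dots,e_d$, the identity matrix is $I$, and $\cD$ is the algebra of diagonal $d\times d$ matrices. As in \cite{CD}, $\Linf(\Z,\R^{d\times s})$ is the space of bounded matrix sequences, with norm $\|\cdot\|_\infty$. The set $\Lya(\Z,\R^{d\times d})$ of Lyapunov sequences consists of the bounded sequences $M$ of invertible matrices for which $M^{-1}:=(M_n^{-1})_{n\in\Z}$ is also bounded. For $R\geq1$ put
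\[
\cG_R:=\{g\in \mathrm{GL}_d(\R):\ \|g\|\leq R,\ \|g^{-1}\|\leq R\}.
\]
This set is compact, $\cG_R\cG_{R'}\subset\cG_{RR'}$, and a matrix within distance $1/(2R)$ of $\cG_R$ belongs to $\cG_{2R}$.

\section{Preliminaries and main results}\label{Section2}

\subsection{Dichotomy spectrum and kinematic equivalence}\label{SubED}

Let $M\in\Lya(\Z,\R^{d\times d})$. The evolution operator of $x_{n+1}=M_nx_n$ is given by $\Phi_M(n,n)=I$ and, for $m>n$, by
\[
\Phi_M(m,n)=M_{m-1}\cdots M_n,\qquad \Phi_M(n,m)=\Phi_M(m,n)^{-1}.
\]
We use the first formula for noninvertible $M_n$ too. The system has an \emph{exponential dichotomy} (ED) if there are $K,\alpha>0$ and projections $P_n$ with $P_{n+1}M_n=M_nP_n$ such that
\[
\|\Phi_M(m,n)P_n\|\leq Ke^{-\alpha(m-n)},\quad
\|\Phi_M(n,m)(I-P_m)\|\leq Ke^{-\alpha(m-n)}
\]
for all integers $m\geq n$. These projections are unique. The \emph{dichotomy spectrum} is
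\[
\Sigma_{\rm ED}(M):=\{\gamma\in\R:\ x_{n+1}=e^{-\gamma}M_nx_n\hbox{ has no ED}\}.
\]
It is a union of at most $d$ disjoint compact intervals. If it is contained in $(-\infty,\gamma)$, then $\|\Phi_M(m,n)\|\leq Ke^{\gamma(m-n)}$ for some $K$ and all $m\geq n$; see \cite{AS,Po}.

Two Lyapunov sequences $M,M'$ are \emph{kinematically equivalent} if there is $T\in\Lya(\Z,\R^{d\times d})$ with $M_nT_n=T_{n+1}M'_n$ for all $n$. In that case $\Sigma_{\rm ED}(M)=\Sigma_{\rm ED}(M')$.

\subsection{Setting and the statement of the main results}

Consider the system
\begin{equation}\label{Plant}
x_{n+1}=A_nx_n+B_nu_n,\qquad y_n=C_nx_n,\qquad n\in\Z,
\end{equation}
with $A\in\Lya(\Z,\R^{d\times d})$, $B\in\Linf(\Z,\R^{d\times s})$ and $C\in\Linf(\Z,\R^{q\times d})$. A gain $U\in\Linf(\Z,\R^{s\times q})$ is \emph{admissible} if $A+BUC$ is a Lyapunov sequence. As in \cite{CD}, the gain may depend on the whole sequences of coefficients.

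\begin{definition}[Assignability]
The dichotomy spectrum of \eqref{Plant} is \emph{assignable by output feedback} if every union of $\ell$ disjoint compact intervals, $1\leq\ell\leq d$, equals $\Sigma_{\rm ED}(A+BUC)$ for some admissible $U$. Intervals consisting of one point are allowed.
\end{definition}

Put $\omega_0:=(A,B,C)$. For a triple of sequences $\omega$, let $\omega\cdot k$ be its shift, whose $n$th term is the $(n+k)$th term of $\omega$. The \emph{hull} $\cH$ is the closure of $\{\omega_0\cdot k:k\in\Z\}$ under pointwise convergence. It is compact and shift invariant, and its elements satisfy the same bounds as $\omega_0$.

Let $\omega=(A',B',C')\in\cH$. Denote the $i$th column of $B'_n$ by $b_n^i$ and the $j$th row of $C'_n$ by $c_n^j$, and define matrices of rank at most one by
\[
E_n^{ij}(\omega):=\Phi_{A'}(0,n+1)\,b_n^ic_n^j\,\Phi_{A'}(n,0).
\]
Let $\cE_N(\omega)$ be the list of those with $0\leq n<N$, in the lexicographic order of $(n,i,j)$. These matrices describe the action of feedback. For $V=(v_{ij})\in\R^{s\times q}$ put $X_n(V):=\sum_{i,j}v_{ij}E_n^{ij}(\omega)$. A direct computation gives, for $m\geq1$,
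\begin{align}
\Phi_{A'+B'UC'}(m,0)&=\Phi_{A'}(m,0)\,\big(I+X_{m-1}(U_{m-1})\big)\cdots\big(I+X_0(U_0)\big),\label{Factor}\\
X_n(V)X_n(V')&=X_n\big(VC'_n(A'_n)^{-1}B'_nV'\big).\label{SameTime}
\end{align}

\begin{definition}
A family of $d\times d$ matrices of rank at most one is \emph{effective} if, for any two common invariant subspaces $W'\subsetneq W\subset\R^d$, some member induces a map with nonzero trace on $W/W'$. It is \emph{nested} if its common invariant subspaces are totally ordered by inclusion.
\end{definition}

Let $\mathcal F$ be the compact set of pairs $(P',P)$ of orthogonal projections of $\R^d$ with $\operatorname{im}P'\subsetneq\operatorname{im}P$. On $\cH\times\mathcal F$ define the continuous function
\[
\nu_N(\omega,P',P):=\sum_{E\in\cE_N(\omega)}\Big(\|(I-P)EP\|+\|(I-P')EP'\|+|\tr((P-P')E)|\Big).
\]
Then $\cE_N(\omega)$ is effective if and only if $\nu_N(\omega,\cdot)$ has no zero in $\mathcal F$.

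\begin{definition}[Uniform volume controllability]\label{UVC}
System \eqref{Plant} is \emph{uniformly volume controllable} if there are $N\in\N$ and $\delta>0$ such that
\[
\nu_N(\omega_0\cdot k,P',P)\geq\delta\qquad\hbox{for all }k\in\Z,\ (P',P)\in\mathcal F.
\]
By continuity and compactness, it is equivalent to require that, for some $N$, the list $\cE_N(\omega)$ be effective for every $\omega\in\cH$.
\end{definition}

A \emph{separated diagonal system} is a sequence
\begin{equation}\label{Target}
D_n=\diag(p_n^1I_{d_1},\dots,p_n^\ell I_{d_\ell}),\qquad d_i\geq1,\quad d_1+\dots+d_\ell=d,
\end{equation}
where the $p^i$ are positive scalar Lyapunov sequences and, for some $\theta\in(0,1)$, we have $p_n^{i+1}\leq\theta p_n^i$ for all $n$ and all $i<\ell$. Up to a permutation of coordinates, every constant positive diagonal matrix is of this form.

\begin{theorem}[Assignability of dichotomy spectrum by output feedback]\label{MainA}
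For system \eqref{Plant} the following statements are equivalent.
\begin{itemize}
\item[(i)] The dichotomy spectrum is assignable by output feedback.
\item[(ii)] There are a bounded gain $U$ and numbers $K>0$, $0<\beta<1/\|A^{-1}\|_\infty$ such that $\|\Phi_{A+BUC}(m,n)\|\leq K\beta^{m-n}$ for all $m\geq n$.
\item[(iii)] For every $\omega\in\cH$, the family of all $E_n^{ij}(\omega)$ with $n\geq0$ is effective.
\item[(iv)] The system is uniformly volume controllable.
\item[(v)] For every separated diagonal system $D$ there is an admissible $U$ such that $A+BUC$ is kinematically equivalent to $D$.
\end{itemize}
\end{theorem}

Let $J$ denote the $d\times d$ Jordan block with eigenvalue $1$.

\begin{theorem}[Global Lyapunov reducibility by output feedback]\label{MainB}
For system \eqref{Plant} the following statements are equivalent.
\begin{itemize}
\item[(a)] For every $M\in\Lya(\Z,\R^{d\times d})$ there is an admissible $U$ such that $A+BUC$ is kinematically equivalent to $M$.
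\item[(b)] Such a gain exists for the constant sequence $M=\beta J$, for some $\beta$ with $0<\beta<1/\|A^{-1}\|_\infty$.
\item[(c)] There is $N\in\N$ such that $\cE_N(\omega)$ is effective and nested for every $\omega\in\cH$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{Special}
For system \eqref{Plant} the following hold.
\begin{itemize}
\item[(1)] If $C_n=I$ for all $n$, then each statement in Theorems \ref{MainA} and \ref{MainB} is equivalent to uniform complete controllability in the sense of \cite{CD}.
\item[(2)] Let $s=q=1$. Suppose that the following are bounded away from zero, uniformly in $k\in\Z$: the number $C_kA_k^{-1}B_k$, the determinant with columns $\Phi_A(k,n+1)B_n$, and the determinant with rows $C_n\Phi_A(n,k)$, where $k\leq n<k+d$. Then the dichotomy spectrum is assignable by output feedback.
\item[(3)] If $A,B,C$ are constant, then the dichotomy spectrum is assignable by (time-varying) output feedback if and only if the system is controllable and observable and $CA^{-1}B\neq0$.
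\end{itemize}
\end{corollary}

Part (1) contains the theorem of \cite{CD} and its converse.

\begin{remark}\label{Examples}
(i) The criterion in Corollary \ref{Special}(3) does not carry over to time-varying plants. Let $d=3$ and $A_n=I$, and let $(B_n,C_n^\top)$ run periodically through
\[
(e_1,e_1),\quad(e_1,e_1+e_2),\quad(e_3,e_3),\quad(e_2+e_3,e_3).
\]
This system is uniformly completely controllable and observable, and $C_nA_n^{-1}B_n=1$ for all $n$. Yet every closed-loop matrix is upper triangular with middle diagonal entry $1$. Statement (iii) fails for $W'=\spn\{e_1\}$ and $W=\spn\{e_1,e_2\}$. This resembles the fixed modes of decentralized control \cite{WD}.

(ii) Let $d=2$, let $A$ interchange $e_1$ and $e_2$, and let $B=e_1$, $C=e_2^\top$. The matrices $E_n$ alternate between $e_2e_2^\top$ and $e_1e_1^\top$. Hence the statements of Theorem \ref{MainA} hold and those of Theorem \ref{MainB} fail. The inequality of Definition \ref{UVC} persists, with a smaller $\delta$, under uniformly small time-varying perturbations of $A,B,C$. So Theorem \ref{MainA} also covers systems in which the two coordinates are coupled at irregular times and with arbitrarily small strengths. Such couplings, which need not be removable by bounded gains in bounded time, are the main difficulty in the proof.
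\end{remark}

\section{Proof of the main results}\label{Section3}

The proof of sufficiency has an algebraic part and a dynamical part. In the first we show that, on a window of fixed length and in suitable bounded coordinates, the transition matrix can be brought close to any invertible diagonal matrix. In the second we show that such approximate control suffices to keep arbitrarily long products, and their inverses, bounded. Several constants come from compactness arguments, so we obtain no explicit bound on the gains.

\subsection{Algebras generated by effective lists}\label{SubAlgebra}

A \emph{list} is a finite sequence $\cE=(E_1,\dots,E_m)$ of $d\times d$ matrices of rank at most one. The algebra it generates is the span of all nonempty products of its members. Effectiveness is preserved by conjugation and by adding members.

A \emph{pattern algebra} is a subalgebra $\cP\subset\R^{d\times d}$ containing $\cD$. It is spanned by the matrix units $e_ie_j^\top$ that it contains, so there are finitely many pattern algebras. We write $i\preceq j$ if $e_ie_j^\top\in\cP$. This relation is reflexive and transitive. Every $\cP$-invariant subspace is spanned by some of the $e_i$. The inverse of an invertible matrix in $\cP$ lies in $\cP$.

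\begin{lemma}\label{Torus}
The algebra $\cA$ generated by an effective list contains $S\cD S^{-1}$ for some invertible $S$. Thus $S^{-1}\cA S$ is a pattern algebra. On a compact set of effective lists of a given length, one can take $S\in\cG_R$ with a common $R$.
\end{lemma}

\begin{proof}
Take a maximal chain of common invariant subspaces, with successive quotients $V_k$, and consider the induced homomorphism $\cA\to\bigoplus_k\operatorname{End}(V_k)$. Fix $k$. Some member $E$ has nonzero trace on $V_k$. The rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks. Hence $E$ induces a rank one map $v\otimes f$ on $V_k$ and zero on the other quotients. For $X,Y\in\cA+\R I$, the matrix $XEY\in\cA$ induces $(Xv)\otimes(fY)$ on $V_k$ and zero elsewhere. Since $V_k$ and its dual are irreducible, $Xv$ and $fY$ are arbitrary. So the homomorphism is onto.

Consequently $\cA$ contains a matrix with $d$ distinct nonzero real eigenvalues. Its spectral projections are polynomials in it without constant term, so we may take for $S$ a matrix of eigenvectors. The chosen matrix is a noncommutative polynomial in the members of the list. For nearby lists, the same polynomial again has distinct nonzero real eigenvalues, and a nearby eigenbasis. The last assertion follows by compactness.
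\end{proof}

\begin{lemma}\label{Lie}
Let $\cE$ be an effective list that generates a pattern algebra $\cP$.
\begin{itemize}
\item[(1)] For each $j$ there is a member $E=bc$ of $\cE$, with $b$ a column and $c$ a row, such that $cb\neq0$, $\cP b=\cP e_j$ and $c\cP=e_j^\top\cP$.
\item[(2)] The Lie algebra $\mathfrak g$ generated by $\cE$ equals $\cP$.
\end{itemize}
\end{lemma}

\begin{proof}
(1) Write $i\sim j$ if $i\preceq j\preceq i$. The subspaces $W=\spn\{e_i:i\preceq j\}$ and $W'=\spn\{e_i:i\preceq j,\ i\not\sim j\}$ are invariant. Hence some member $bc$ satisfies $\sum_{k\sim j}b_kc_k\neq0$. Choose $k\sim j$ with $b_kc_k\neq0$. Since $bc\in\cP$, we have $i\preceq k$ whenever $b_i\neq0$, and $k\preceq i$ whenever $c_i\neq0$. Therefore $b\in\cP e_k$ and $e_k\in\cP b$, so $\cP b=\cP e_k=\cP e_j$. The same argument applies to $c$. Finally, $b_ic_i\neq0$ forces $i\sim j$, so $cb$ is the nonzero sum above.

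(2) Clearly $\mathfrak g\subset\cP$. Fix $j$ and rescale the member found in (1) to an idempotent $e=bc\in\mathfrak g$. For $X\in\mathfrak g$ we have
\[
[e,X]=eX-Xe,\qquad[e,[e,X]]=eX+Xe-2(cXb)e,
\]
so $eX,Xe\in\mathfrak g$. If $X,Y\in\mathfrak g$ and $Y=Ye$, then $XY=[X,Y]e+(cXb)Y\in\mathfrak g$. Induction on the length of products gives $\cP e\subset\mathfrak g$, and symmetrically $e\cP\subset\mathfrak g$. Thus $XeY=[Xe,eY]+(cYXb)e\in\mathfrak g$ for all $X,Y\in\cP$. By (1), every $e_ie_j^\top$ with $i\preceq j$ has this form.
\end{proof}

\subsection{Ordered products of rank one perturbations}\label{SubProducts}

For a list $\cE=(E_1,\dots,E_m)$ and $u\in\R^m$, put
\[
\pi(u)=\pi_\cE(u):=(I+u_mE_m)\cdots(I+u_1E_1).
\]
Each member is used once and in the given order, because a time-varying plant need not repeat itself. Since $E^2=(\tr E)E$, the matrices $\exp(tE)$ and, when it exists, $(I+tE)^{-1}$ have the form $I+uE$.

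An \emph{$r$-fold list} for a pattern algebra $\cP$ is a concatenation of $r$ effective lists, called \emph{pieces}, each of which generates $\cP$. The next lemma uses a standard dimension argument from the theory of algebraic groups, cf.\ \cite[\S2.2]{Bo}.

\begin{lemma}\label{Dominant}
For a $d^2$-fold list, the map $\pi:\R^m\to\cP$ has Zariski dense image. In particular, it is a submersion on a nonempty Zariski open set.
\end{lemma}

\begin{proof}
Let $Y_k\subset\cP$ be the real Zariski closure of the set of products formed from the first $k$ pieces. The sets $\{I\}=Y_0\subset Y_1\subset\dots\subset Y_{d^2}$ are irreducible, so each strict inclusion raises the dimension. If all inclusions are strict, then $Y_{d^2}$ has dimension $d^2$ and equals $\cP$.

Otherwise $Y_k=Y_{k+1}$ for some $k$. Then $(I+uE)Y_k\subset Y_k$ for all $u\in\R$ and all $E$ in piece $k+1$. The closed group $\{g\in\mathrm{GL}_d(\R):gY_k=Y_k\}$ therefore contains $\exp(tE)$ for these $E$ and all $t$. By Lemma \ref{Lie}(2) it contains $\exp\cP$. Since $I\in Y_k$, the set $Y_k$ contains a neighbourhood of $I$ in $\cP$, and so $Y_k=\cP$. The last assertion is the Jacobian criterion for algebraic independence.
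\end{proof}

We need density in the Euclidean topology, which over $\R$ is a stronger property. We begin by steering one vector. The device of choosing the inputs freely and then dividing by the outputs to obtain the gains is used in \cite{ArW,We}.

\begin{lemma}\label{Steer}
Consider a $2d^2$-fold list for $\cP$ and vectors $x,b$ with $\cP x=\cP b$. There is $u$ such that $\pi(u)$ is invertible, $\pi(u)x=b$, and $\pi$ is a submersion onto $\cP$ at $u$.
\end{lemma}

\begin{proof}
First consider a $d^2$-fold list of length $m$ and a nonempty Zariski open set $\mathcal U\subset\R^m$. We claim that $\pi(\mathcal U)x$ contains an open dense subset of $\cP x$.

Write $E_i=b^ic^i$, and put $x_0=x$ and $x_i=(I+u_iE_i)x_{i-1}$. Then $l_i:=c^ix_{i-1}$ is a polynomial in $u_1,\dots,u_{i-1}$. Let $\mathcal I$ be the set of $i$ for which $l_i$ is not the zero polynomial. Put $v_i=u_il_i$ for $i\in\mathcal I$, and $v_i=u_i$ otherwise. Then
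\[
\pi(u)x=x+\sum_{i\in\mathcal I}v_ib^i=:\lambda(v).
\]
Solving successively for $u_1,u_2,\dots$ shows that $u\mapsto v$ has a rational inverse with real coefficients. So the image of $\mathcal U$ contains a nonempty Zariski open subset of $\R^m$. The affine map $\lambda$ sends this dense subset into $\cP x$. Its image contains $\pi(\R^m)x$, which is Zariski dense in $\cP x$ by Lemma \ref{Dominant}. Hence $\lambda$ is an affine surjection onto $\cP x$. Such a map takes open dense sets to open dense sets, and the claim follows.

Now let $\pi_1$ and $\pi_2$ be the product maps of the two halves of the given list, and let $\pi_3$ be that of the second half in reverse order. Apply the claim to $\pi_1$ and $x$, on the set where $\pi_1$ has invertible value and is a submersion. Apply it also to $\pi_3$ and $b$, on the set where $\pi_3$ has invertible value. Two open dense subsets of $\cP x=\cP b$ meet, so $\pi_1(u')x=\pi_3(u'')b$ for some $u',u''$ in these sets. We can write $\pi_3(u'')^{-1}=\pi_2(u''')$, and $u=(u',u''')$ has the required properties.
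\end{proof}

From now on we fix
\[
r:=d^2(2d^2+1),\qquad Q:=r^{d^2}.
\]

\begin{proposition}\label{Dense}
For an $r$-fold list for $\cP$, the image of $\pi$ is dense in $\cP$ in the Euclidean topology.
\end{proposition}

\begin{proof}
Divide the list into $d^2$ rounds of $2d^2+1$ pieces. Assign the first $d$ rounds to $j=1$, the next $d$ rounds to $j=2$, and so on. Put $\mathcal R_j:=e_j^\top\cP$. We choose a reference parameter $u^\circ$ round by round, with all factors invertible.

Consider a round assigned to $j$, and let $g_*\in\cP$ be the product of the factors chosen in earlier rounds. In the last piece of the round, mark a member $E=bc$ as in Lemma \ref{Lie}(1), and set all parameters of that piece equal to zero. Let $g$ denote the product of all factors preceding $E$, including $g_*$. Apply Lemma \ref{Steer} to the first $2d^2$ pieces of the round with $x=g_*e_j$. It shows that $g$ can be any element of a neighbourhood in $\cP$ of some invertible $g_0$ with $g_0e_j=b$.

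In particular we may take $g=g_0(I+e_jh)$ with any small $h\in\mathcal R_j$ such that $he_j=0$. Then $ge_j=b$ and
\[
g^{-1}Eg=(cb)\,e_jf,\qquad\hbox{where }f:=\frac{cg}{cb}=\frac{cg_0}{cb}+h.
\]
So $f$ can be chosen freely in a nonempty relatively open subset of $\{f\in\mathcal R_j:fe_j=1\}$. Any such subset spans $\mathcal R_j$. We can therefore arrange that the rows $f_1,\dots,f_d$ obtained in the $d$ rounds assigned to $j$ span $\mathcal R_j$.

Now vary the parameters of the marked members only. Using $(I+tE)g=g(I+tg^{-1}Eg)$ at each of them, we obtain all matrices $\pi(u^\circ)H_d\cdots H_1$ with
\[
H_j=(I+t_de_jf_d)\cdots(I+t_1e_jf_1)=I+e_j\sum_{i=1}^d\alpha_if_i,\qquad\alpha_i=t_i\prod_{l>i}(1+t_l).
\]
Here the $f_i$ depend on $j$, and the real numbers $t_i$ are chosen independently for each $j$. Since $\prod_{l>i}(1+t_l)=1+\sum_{l>i}\alpha_l$, every vector $\alpha$ for which these last expressions are nonzero occurs. Hence $H_j$ ranges over a dense subset of $\{I+e_jh:h\in\mathcal R_j\}$.

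Finally, let $z\in\cP$ have nonzero leading principal minors. Such matrices are dense in $\cP$. Let $z_j\in\cP$ have the first $j$ rows of $z$ and the last $d-j$ rows of $I$. Then $z_j$ is invertible, $z_0=I$, $z_d=z$, and $z_jz_{j-1}^{-1}=I+e_jh_j$ with $h_j\in\mathcal R_j$. Thus the closure of the image of $\pi$ contains $\pi(u^\circ)\cP=\cP$.
\end{proof}

The order of the quantifiers in the next statement is essential: $R$ does not depend on $K$ or $\eps$.

\begin{proposition}\label{Uniform}
Let $\cK$ be a compact set of lists of a given length, each of which is a concatenation of $Q$ effective pieces of equal length. There is $R\geq1$ such that for all $K\geq1$ and $\eps>0$ there is $\Gamma\geq1$ with the following property. For every $\cE\in\cK$ there are $S\in\cG_R$ and a pattern algebra $\cP$ such that
\begin{itemize}
\item[(1)] $S\cP S^{-1}$ contains all members of some piece of some list in $\cK$;
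\item[(2)] for each $g\in\cP\cap\cG_K$ there is $u$ with $\|\pi_\cE(u)-SgS^{-1}\|\leq\eps$, and with $|u_i|\leq\Gamma$ and $I+u_iE_i\in\cG_\Gamma$ for all $i$.
\end{itemize}
\end{proposition}

\begin{proof}
Take $R$ from Lemma \ref{Torus}, applied to the compact set of all pieces of lists in $\cK$. Fix $\cE\in\cK$ and cut it into $r$ consecutive parts of equal length. If some part generates a smaller algebra than the whole, pass to that part and repeat. The dimension of the algebra can drop at most $d^2-1$ times. Since $Q=r^{d^2}$, we reach a sublist whose $r$ parts are unions of pieces and all generate the same algebra $\cA$. By the choice of $R$, we have $\cA=S\cP S^{-1}$ with $S\in\cG_R$ and a pattern algebra $\cP$. In particular (1) holds.

Choose a finite $\eps/2$-net of the compact set $S(\cP\cap\cG_K)S^{-1}$. By Proposition \ref{Dense}, each point of the net is at distance less than $\eps/2$ from an invertible product $\pi_\cE(u)$, in which the parameters outside the sublist are zero. The same finitely many vectors $u$ work for all lists near $\cE$. So (1) and (2) hold on a neighbourhood of $\cE$, with the same $S$ and $\cP$ and some $\Gamma$. Finitely many such neighbourhoods cover $\cK$.
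\end{proof}

We say that a gain has \emph{size at most $\Gamma$} on a set of times if $\|U_n\|\leq\Gamma$ and $A_n+B_nU_nC_n\in\cG_\Gamma$ at those times.

\begin{corollary}\label{Window}
Let $\cE_N(\omega)$ be effective for all $\omega\in\cH$, and put $N_1:=QN$. There is $R_0\geq1$ such that for all $K\geq1$ and $\eps>0$ there is $\Gamma$ with the following property. For every $k\in\Z$ there are $a,a'\in\cG_{R_0}$ such that, for each diagonal $g\in\cG_K$, some gain of size at most $\Gamma$ on $[k,k+N_1)$ gives
\[
\|\Phi_{A+BUC}(k+N_1,k)-aga'\|\leq\eps.
\]
If all the lists $\cE_N(\omega)$ are also nested, then ``diagonal'' can be replaced by ``upper triangular''.
\end{corollary}

\begin{proof}
The list $\cE_{N_1}(\omega)$ is the concatenation of conjugates of the lists $\cE_N(\omega\cdot lN)$, $0\leq l<Q$. Apply Proposition \ref{Uniform} to $\cK=\{\cE_{N_1}(\omega):\omega\in\cH\}$, with tolerance $\eps/\|A\|_\infty^{N_1}$, and take $\cE=\cE_{N_1}(\omega_0\cdot k)$. By \eqref{SameTime}, the $sq$ factors of $\pi_\cE(u)$ that belong to one time $n$ multiply to a single factor $I+X_n(V)$. The bounds on these factors bound $V$, the closed-loop matrix and its inverse, uniformly in $k$. By \eqref{Factor}, the assertion holds with $a=\Phi_A(k+N_1,k)S$ and $a'=S^{-1}$.

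In the nested case, property (1) of Proposition \ref{Uniform} shows that the subspaces $\cP e_j$ are totally ordered. So any two indices are comparable under $\preceq$. After a permutation of the columns of $S$, the algebra $\cP$ contains all upper triangular matrices.
\end{proof}

\subsection{Keeping long products bounded}\label{SubBounded}

The idea of this subsection is as follows. We correct a product by matrices from the available pattern algebra for as long as this keeps it close to a permutation matrix. When that is no longer possible, the accumulated error has carried the earlier diagonal matrices out of the current algebra. The error then becomes a resource: on a longer time scale, a strictly larger algebra is available. The dimension of the algebra can increase only finitely often.

In the application, each factor also depends weakly on the earlier choices. We record this dependence by a state in a nonempty metric space $(\Xi,\rho)$ of diameter at most $1$. A \emph{gate} is a pair $(f,\varphi)$, where $f:\Xi\to\Xi$ is $\frac12$-Lipschitz and $\varphi:\Xi\to\mathrm{GL}_d(\R)$. It is an \emph{$\eps$-gate at} a matrix $h$ if $\varphi$ is $\eps$-Lipschitz and $\|\varphi(\xi)-h\|\leq\eps$ for all $\xi$. Given gates $(f_n,\varphi_n)$, $0\leq n<T$, and an initial state $\xi=\xi_0$, we define states and \emph{partial products} by
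\[
\xi_{n+1}=f_n(\xi_n),\qquad\Pi_0(\xi)=I,\qquad\Pi_{n+1}(\xi)=\varphi_n(\xi_n)\Pi_n(\xi).
\]
For $T\geq1$, the \emph{composition} $(f_{T-1}\circ\dots\circ f_0,\Pi_T)$ is again a gate.

\begin{lemma}\label{Gates}
(1) Let $\eps\leq1$. A composition of at most $m$ $\eps$-gates at matrices of norm at most $\Lambda$ is a $c\eps$-gate at the product of these matrices, where $c$ depends only on $m$ and $\Lambda$.

(2) Let all $\varphi_n$ be $\eps$-Lipschitz with $\eps\leq1/32$. Suppose that $\Pi_n(\xi^*)\in\cG_2$ for one state $\xi^*$ and all $n\leq T$. Then every $\Pi_n$, $n\leq T$, takes values in $\cG_4$ and is $256\eps$-Lipschitz.
\end{lemma}

\begin{proof}
Part (1) follows by replacing one factor at a time. For (2), take initial states $\xi,\xi'$ and put $H_n=\Pi_n(\xi)^{-1}\Pi_n(\xi')$. Then
\[
H_{n+1}=\Big(I+\Pi_{n+1}(\xi)^{-1}\big(\varphi_n(\xi'_n)-\varphi_n(\xi_n)\big)\Pi_n(\xi)\Big)H_n,
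\]
and $\rho(\xi_n,\xi_n')\leq2^{-n}\rho(\xi,\xi')$. If all $\Pi_n(\xi)$ lie in $\cG_\Lambda$, it follows that
\[
\|H_n-I\|\leq\exp\big(2\Lambda^2\eps\rho(\xi,\xi')\big)-1.
\]
For $\xi=\xi^*$ and $\Lambda=2$ this is less than $1/2$, so $\Pi_n(\xi')\in\cG_4$ for every $\xi'$. For arbitrary $\xi$ we may now take $\Lambda=4$. This gives $\|H_n-I\|\leq64\eps\rho(\xi,\xi')$, and the Lipschitz bound follows.
\end{proof}

A \emph{scheme of type $(j,R,K,\eps)$} consists of a space $\Xi$, a length $T\geq0$ and, for each $0\leq n<T$, the following data: matrices $a_n,a_n'\in\cG_R$, a pattern algebra $\cP_n$ of dimension at least $j$, and for every $g\in\cP_n\cap\cG_K$ an $\eps$-gate $w_n(g)$ at $a_nga'_n$. No continuity in $g$ is required.

\begin{proposition}\label{Bounded}
For all $j\in\{d,\dots,d^2\}$ and $R\geq1$ there are $K,\Lambda\geq1$ and $\eps>0$ with the following property. For every scheme of type $(j,R,K,\eps)$ and every initial state, one can choose $g_n\in\cP_n\cap\cG_K$ so that all partial products of the gates $w_n(g_n)$ lie in $\cG_\Lambda$.
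\end{proposition}

\begin{proof}
We use downward induction on $j$. First replace the matrix part $\varphi$ of $w_n(g)$ by $a_n^{-1}\varphi a_{n-1}$, where $a_{-1}=I$. This gives an $R^2\eps$-gate at $gc_n$, with $c_n=a_n'a_{n-1}\in\cG_{R^2}$, and it replaces $\Pi_n$ by $a_{n-1}^{-1}\Pi_n$. After renaming constants, we may assume that $w_n(g)$ is an $\eps$-gate at $gc_n$ with $c_n\in\cG_R$.

For a pattern algebra $\cP$, let $\cY(\cP)$ be the compact set of all $Y\in\cG_{2R}$ such that
\[
\|gY-\sigma\|\geq\tfrac14\quad\hbox{for all }g\in\cP\hbox{ and all permutation matrices }\sigma.
\]

\noindent\emph{Step 1: A trial run.} Assume $K\geq4R$ and $\eps\leq1/32$. Starting from the given initial state, we choose trial matrices $g_n^\circ$. Along with them we define matrices $Z_n$, with $Z_0=I$, each within $1/2$ of a permutation matrix. In particular $Z_n\in\cG_2$ and $Y_n:=c_nZ_n\in\cG_{2R}$.
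\begin{itemize}
\item If $Y_n\notin\cY(\cP_n)$, we call $n$ \emph{straight}. Choose $g_n^\circ\in\cP_n$ and $\sigma$ with $\|g_n^\circ Y_n-\sigma\|<1/4$. Then $g_n^\circ\in\cG_{4R}$. Let $Z_{n+1}=\varphi Z_n$, where $\varphi$ is the matrix of $w_n(g_n^\circ)$ at the current trial state. We have $\|Z_{n+1}-\sigma\|\leq1/4+2\eps\leq1/2$.
\item If $Y_n\in\cY(\cP_n)$, we call $n$ a \emph{turn}. Put $g_n^\circ=I$ and restart with $Z_{n+1}=I$.
\end{itemize}
If $j=d^2$, the sets $\cY(\cP_n)$ are empty and there are no turns. The partial products are then the $Z_n$, which proves the base case.

Let $j<d^2$. At straight indices we shall always keep the trial choice. By Lemma \ref{Gates}(2), the partial products along a maximal run of straight indices lie in $\cG_4$, whatever the state at the start of the run. If a nonempty run is followed by the turn $n$, then its composition is a $256\eps$-gate at $Z_n$.\\

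\noindent\emph{Step 2: Turns enlarge the algebra.} We claim that
\begin{equation}\label{Enlarge}
Y\cD Y^{-1}\not\subset\cP\qquad\hbox{for }Y\in\cY(\cP).
\end{equation}
Suppose that $Y\cD Y^{-1}\subset\cP$. Since $\det Y^{-1}\neq0$, there is a permutation $\chi$ with $e_i^\top Y^{-1}e_{\chi(i)}\neq0$ for all $i$. Multiplying $Ye_ie_i^\top Y^{-1}\in\cP$ on the right by $e_{\chi(i)}e_{\chi(i)}^\top$ shows that $Ye_ie_{\chi(i)}^\top\in\cP$. Summing over $i$ gives $Y\sigma^{-1}\in\cP$ for a permutation matrix $\sigma$. Its inverse $g\in\cP$ satisfies $gY=\sigma$, a contradiction.

Consider any pattern algebras $\cP^{(i)}$ of dimension at least $j$ and any $Y^{(i)}\in\cY(\cP^{(i)})$, for $1\leq i\leq2Q$. Put $\widehat Y_i=Y^{(i)}\cdots Y^{(1)}$. Form a list of $2Q$ groups of $d^2$ members. In group $i$, the member with index $(k,l)$ is $\widehat Y_i^{-1}e_ke_l^\top\widehat Y_i$ if $e_ke_l^\top\in\cP^{(i)}$, and is zero otherwise. The factors of $\pi(u)$ belonging to group $i$ multiply to $\widehat Y_i^{-1}g^{(i)}\widehat Y_i$ with $g^{(i)}\in\cP^{(i)}$, and
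\begin{equation}\label{Block}
g^{(2Q)}Y^{(2Q)}\cdots g^{(1)}Y^{(1)}=\widehat Y_{2Q}\,\pi(u).
\end{equation}
The set $\cK$ of all such lists is compact and depends only on $d$, $j$ and $R$.

Regard groups $2i-1$ and $2i$ together as one piece. This piece is effective, because some of its members sum to $I$. After conjugation by $\widehat Y_{2i}$, the algebra it generates contains both $\cP^{(2i)}$ and $Y^{(2i)}\cD(Y^{(2i)})^{-1}$. By \eqref{Enlarge}, this algebra has dimension at least $j+1$.\\

\noindent\emph{Step 3: Choice of constants.} Let $R_1$ be the constant given by Proposition \ref{Uniform} for $\cK$, and put $R'=(2R)^{2Q}R_1$. Let $K',\Lambda',\eps'$ be given by the induction hypothesis for $j+1$ and $R'$. Let $\Gamma$ be given by Proposition \ref{Uniform} for $K'$ and the tolerance $\eps'/(2R')$. Put
\[
K:=(2R)^{4Q}\Gamma^{d^2}\geq4R.
\]
Finally, using Lemma \ref{Gates}(1), choose $\eps\leq1/(256KR)$ so small that a composition of at most $4Q$ $256\eps$-gates at matrices of norm at most $KR$ is an $\eps'/2$-gate at their product. None of these constants depends on the scheme.\\

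\noindent\emph{Step 4: The longer time scale.} Cut the time interval immediately after every $2Q$th turn of the trial run. This gives complete blocks with $2Q$ turns each, and a remainder with fewer turns. The pairs $(\cP_n,Y_n)$ at the turns of a complete block define a list in $\cK$. Proposition \ref{Uniform} provides $S\in\cG_{R_1}$ and a pattern algebra $\cP$ for this list, and $\dim\cP\geq j+1$ by Step 2.

For $g\in\cP\cap\cG_{K'}$, take $u$ from Proposition \ref{Uniform}(2). The corresponding matrices $g^{(i)}$ lie in $\cG_K$. Use them at the turns of the block, and use the trial choices at the straight indices. The block then consists of $2Q$ turn gates and at most $2Q$ straight runs. By Step 1, \eqref{Block} and the choice of $\eps$, its composition is an $\eps'/2$-gate at $\widehat Y_{2Q}\pi(u)$. Hence it is an $\eps'$-gate at $(\widehat Y_{2Q}S)gS^{-1}$.

The complete blocks therefore form a scheme of type $(j+1,R',K',\eps')$. By the induction hypothesis, we can make the choices so that the partial products at the ends of the blocks lie in $\cG_{\Lambda'}$. In the remainder we use the trial choices. Every partial product is obtained from $I$, or from one at the end of a block, by multiplying by at most $4Q$ further matrices. Each of these is the matrix of a turn gate or a partial product of a straight run, and so lies in $\cG_{2KR}$. The assertion follows with $\Lambda=(2KR)^{4Q}\Lambda'$.
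\end{proof}

\subsection{Proof of the main results}\label{SubProof}

\begin{proof}[Proof of Theorem \ref{MainA}]
\emph{(i)$\Rightarrow$(ii).} Take $0<\beta<1/\|A^{-1}\|_\infty$, assign a one-point spectrum to the left of $\log\beta$, and use the estimate recalled in Subsection \ref{SubED}.\\

\noindent\emph{(ii)$\Rightarrow$(iii).} Let $\omega=(A',B',C')=\lim_l\omega_0\cdot k_l$. Along a subsequence the corresponding shifts of $U$ converge pointwise to some $U'$, and the estimate in (ii) holds for $A'+B'U'C'$. Suppose that $W'\subsetneq W$ are invariant under all $E_n^{ij}(\omega)$ with $n\geq0$, and that all these matrices have trace zero on $W/W'$. By \eqref{SameTime}, every positive power of $X_n(U'_n)$ has trace zero on $W/W'$. So $X_n(U_n')$ is nilpotent there, and $I+X_n(U'_n)$ has determinant $1$ there. By \eqref{Factor}, the matrix
\[
\Phi_{A'}(0,m)\,\Phi_{A'+B'U'C'}(m,0)
\]
has an eigenvalue of modulus at least $1$ for every $m\geq1$. But its norm is at most $K(\beta\|A^{-1}\|_\infty)^m$, which tends to zero. This is a contradiction.\\

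\noindent\emph{(iii)$\Rightarrow$(iv).} The open sets $\{\nu_N>0\}$ increase with $N$, and by (iii) they cover the compact space $\cH\times\mathcal F$. So one of them is the whole space.\\

\noindent\emph{(v)$\Rightarrow$(i).} Number the given intervals $[a_i,b_i]$ from right to left. Following \cite{CD}, let $p^i$ take only the values $e^{a_i}$ and $e^{b_i}$, each on arbitrarily long time intervals. A scalar equation has an ED exactly when it is uniformly exponentially contracting or uniformly exponentially expanding. Hence $\Sigma_{\rm ED}(p^i)=[a_i,b_i]$. For any choice of the $d_i$, formula \eqref{Target} defines a separated diagonal system. By uniqueness, the projections of an ED of a diagonal system commute with all diagonal sign matrices, so they are diagonal. Therefore $\Sigma_{\rm ED}(D)=\bigcup_i[a_i,b_i]$, and (v) gives (i).\\

\noindent\emph{(iv)$\Rightarrow$(v).} Let $D$ and $\theta$ be as in \eqref{Target}, and let $N_1$ and $R_0$ be as in Corollary \ref{Window}.\\

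\noindent\emph{Step 1: Neutralizing the plant.} Take $K,\eps$ from Proposition \ref{Bounded} for $j=d$ and $R=R_0$, and apply Corollary \ref{Window} with these values. Consecutive windows of length $N_1$ then form a scheme of type $(d,R_0,K,\eps)$, in which $\Xi$ is a single point and $\cP_n=\cD$. On a remainder shorter than $N_1$ we use the zero gain. Thus there are $\Gamma_0$ and $\Lambda_0$ with the following property: on every finite time interval, some gain of size at most $\Gamma_0$ makes the transition matrix over that interval belong to $\cG_{\Lambda_0}$. The letters $K,\eps$ are now free for reuse.\\

\noindent\emph{Step 2: Choice of constants.} Blocks of matrices refer to the partition $d=d_1+\dots+d_\ell$. Let $\Omega$ be the open set of matrices that factor as $h=\mathsf L(h)\mathsf R(h)$, where $\mathsf L(h)-I$ is strictly block lower triangular and $\mathsf R(h)$ is invertible and block upper triangular. The factors are unique and smooth on $\Omega$. Let $\Delta(h)$ be the block diagonal part of $\mathsf R(h)$. If $h\in\Omega$ and $t$ is diagonal and invertible, then $th\in\Omega$ and $\Delta(th)=t\Delta(h)$.

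Put $R_2=R_0^2\Lambda_0$. Let $\cC$ be the set of matrices in $\cG_{R_2}$ of the form $lv$, where $v$ is upper triangular and $l$ is lower triangular with unit diagonal and entries in $[-1,1]$. This is a compact subset of $\Omega$. By Gaussian elimination with partial pivoting, every matrix in $\cG_{R_2}$ can be brought into $\cC$ by permuting its rows. Choose $R_3$ with $\Delta(\cC)\subset\cG_{R_3}$, and take $K,\Lambda,\eps$ from Proposition \ref{Bounded} for $j=d$ and $R=R_3$.

For $\tau>0$, let $\Xi_\tau$ be the set of strictly block lower triangular matrices of norm at most $\tau$. The set $(\cD\cap\cG_K)\,\cC$ is a compact subset of $\Omega$. Hence there are $\kappa,\tau_0>0$ such that the following holds whenever $\tau\leq\tau_0$, $t\in\cD\cap\cG_K$, $c\in\cC$ and $\|h-tc\|\leq\tau$. For all $\xi\in\Xi_\tau$ we have $h(I+\xi)\in\Omega$ and
\begin{equation}\label{LU}
\|\Delta(h(I+\xi))-t\Delta(c)\|\leq\kappa\tau,\qquad\|\mathsf L(h(I+\xi))-I\|\leq\kappa,
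\end{equation}
and both $\Delta(h(I+\xi))$ and $\mathsf L(h(I+\xi))$ are $\kappa$-Lipschitz in $\xi$ with respect to the norm.

Fix $\tau\leq\min\{\tau_0,1/2\}$ with $2\kappa\tau\leq\eps$. Let $\Xi=\Xi_\tau$, with the metric $\rho(\xi,\xi')=\|\xi-\xi'\|/(2\tau)$. Then fix an integer $L>N_1$ with $d\theta^L\kappa\leq\tau$, and put $\widehat D_k=\Phi_D((k+1)L,kL)$. For every strictly block lower triangular $\zeta$,
\begin{equation}\label{Contract}
\|\widehat D_k\zeta\widehat D_k^{-1}\|\leq d\theta^L\|\zeta\|.
\end{equation}
Choose $\mu$ with $\widehat D_k\in\cG_\mu$ for all $k$.\\

\noindent\emph{Step 3: Triangularization on a finite interval.} Fix $m\in\N$ and consider the cycles $[kL,(k+1)L)$ for $-m\leq k<m$. On the first $L-N_1$ steps of cycle $k$, use Step 1 to obtain a transition matrix $Z_k\in\cG_{\Lambda_0}$. On the last $N_1$ steps, use Corollary \ref{Window} with $\mu K$ in place of $K$ and with tolerance $\tau/(\mu R_2)$. This gives matrices $a_k,a_k'\in\cG_{R_0}$.

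Starting from $V_{-m}=I$, define matrices $V_k\in\cG_{R_0}$ and permutation matrices $\sigma_k$ recursively, so that
\[
c_k:=\sigma_ka_k'Z_kV_k\in\cC,\qquad V_{k+1}:=a_k\sigma_k^{-1}.
\]
For $t\in\cD\cap\cG_K$, use on the last $N_1$ steps the gain associated with the diagonal matrix $g=\sigma_k^{-1}\widehat D_kt\sigma_k\in\cG_{\mu K}$. Let $\Psi_k(t)$ be the resulting transition matrix over the cycle. Since $V_{k+1}^{-1}(a_kga_k')Z_kV_k=\widehat D_ktc_k$, the matrix
\[
h_k(t):=\widehat D_k^{-1}V_{k+1}^{-1}\Psi_k(t)V_k
\]
satisfies $\|h_k(t)-tc_k\|\leq\tau$. Define $w_k(t)=(f,\varphi)$ by
\[
f(\xi)=\widehat D_k\big(\mathsf L(h_k(t)(I+\xi))-I\big)\widehat D_k^{-1},\qquad\varphi(\xi)=\Delta(h_k(t)(I+\xi)).
\]
By \eqref{LU}, \eqref{Contract} and the choice of $\tau$ and $L$, the map $f$ sends $\Xi$ into itself and is $\frac12$-Lipschitz, and $w_k(t)$ is an $\eps$-gate at $t\Delta(c_k)$. So these gates form a scheme of type $(d,R_3,K,\eps)$.

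Apply Proposition \ref{Bounded} with the initial state $\xi_{-m}=0$. We obtain matrices $t_k$, states $\xi_k$ and block diagonal partial products $\Pi_k\in\cG_\Lambda$. Write $\Psi_k=\Psi_k(t_k)$ and $\mathsf R_k=\mathsf R(h_k(t_k)(I+\xi_k))$. The definitions give
\[
\Psi_kV_k(I+\xi_k)=V_{k+1}(I+\xi_{k+1})\widehat D_k\mathsf R_k.
\]
Put $F_k=V_k(I+\xi_k)\Pi_k\in\cG_{2R_0\Lambda}$. Then
\[
F_{k+1}^{-1}\Psi_kF_k=\Pi_{k+1}^{-1}\widehat D_k\mathsf R_k\Pi_k.
\]
This matrix is block upper triangular. Its block diagonal part is exactly $\widehat D_k$, because that of $\mathsf R_k$ is $\Pi_{k+1}\Pi_k^{-1}$ and $\widehat D_k$ commutes with all block diagonal matrices.\\

\noindent\emph{Step 4: Passage to $\Z$.} With the gain $U$ just constructed, define
\[
T_n:=\Phi_{A+BUC}(n,kL)\,F_k\,\Phi_D(kL,n)\qquad\hbox{for }kL\leq n<(k+1)L,
\]
and $T_{mL}:=F_m$. The matrix $H_n:=T_{n+1}^{-1}(A_n+B_nU_nC_n)T_n$ equals $D_n$, except at the last step of a cycle. There it is block upper triangular with block diagonal part $D_n$. The size of the gain and the norms of $T_n^{\pm1}$ are bounded independently of $m$ and $n$. Letting $m\to\infty$ along a diagonal subsequence, we obtain an admissible gain on $\Z$. Its closed loop is kinematically equivalent to a block upper triangular Lyapunov sequence $H$ with block diagonal part $D$.

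It remains to show that $H$ is equivalent to $D$. This is trivial for $\ell=1$. By induction on $\ell$ we may assume that
\[
H_n=\begin{pmatrix}p_n^1I_{d_1}&G_n\\0&D_n'\end{pmatrix},\qquad D_n'=\diag(p_n^2I_{d_2},\dots,p_n^\ell I_{d_\ell}),
\]
with $G$ bounded. Since $\|D_n'\|\leq\theta p_n^1$, the contraction principle gives a bounded solution of $Y_n=(Y_{n+1}D_n'-G_n)/p_n^1$. The Lyapunov sequence $\left(\begin{smallmatrix}I&Y_n\\0&I\end{smallmatrix}\right)$ transforms $H$ into $D$. This proves (v).
\end{proof}

\begin{proof}[Proof of Theorem \ref{MainB}]
The implication (a)$\Rightarrow$(b) is trivial.\\

\noindent\emph{(c)$\Rightarrow$(a).} Put $\widehat M_k=\Phi_M((k+1)N_1,kN_1)$, and choose $\mu$ with $\widehat M_k\in\cG_\mu$ for all $k$. Apply the nested case of Corollary \ref{Window} with $K=2R_0^2\mu$ and $\eps=1/(4R_0^2\mu)$. Let $a_k,a_k'$ be the matrices for the window $[kN_1,(k+1)N_1)$.

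Start with $F_{-m}=I$. Given $F_k\in\cG_{2R_0}$, write $a_k'F_k\widehat M_k^{-1}=g^{-1}O$ with $g$ upper triangular and $O$ orthogonal. Then $g\in\cG_K$. Choose a gain whose transition matrix $\Psi_k$ is within $\eps$ of $a_kga_k'$. The matrix $F_{k+1}:=\Psi_kF_k\widehat M_k^{-1}$ is within $1/(2R_0)$ of $a_kO\in\cG_{R_0}$, so $F_{k+1}\in\cG_{2R_0}$. For $kN_1\leq n<(k+1)N_1$ put
\[
T_n=\Phi_{A+BUC}(n,kN_1)F_k\Phi_M(kN_1,n).
\]
Then $(A_n+B_nU_nC_n)T_n=T_{n+1}M_n$ for all $n\geq-mN_1$, with bounds independent of $m$. A diagonal subsequence as $m\to\infty$ gives (a).\\

\noindent\emph{(b)$\Rightarrow$(c).} Statement (ii) of Theorem \ref{MainA} holds with a slightly larger $\beta$. So there is $N$ such that $\cE_m(\omega)$ is effective for all $\omega\in\cH$ and $m\geq N$. By taking pointwise limits of shifts of the gain and the transformation in (b), we see that every $\omega\in\cH$ has a closed loop equivalent to $\beta J$. The bounds on the transformations $T$ and their inverses do not depend on $\omega$.

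Suppose that (c) fails. For each $m\geq N$ there is then $\omega=(A',B',C')\in\cH$ such that $\cE_m(\omega)$ has invariant subspaces $W^1,W^2$, neither of which contains the other. Put $V^i=T_0^{-1}W^i$. By \eqref{Factor},
\[
W_n^i:=\Phi_{A'}(n,0)W^i=T_nJ^nV^i\qquad\hbox{for }0\leq n\leq m.
\]
For $n\leq m-N$, both $W_n^1$ and $W^2_n$ are invariant under $\cE_N(\omega\cdot n)$. By Lemma \ref{Torus}, both are spanned by columns of one matrix $S\in\cG_R$, where $R$ does not depend on $m$ or $n$. Each of them therefore contains a unit vector at distance at least $R^{-2}$ from the other. Consequently there is $\delta>0$, independent of $m$, such that for $0\leq n\leq m-N$
\begin{equation}\label{Apart}
\begin{array}{c}
\hbox{each of }J^nV^1,\ J^nV^2\hbox{ contains a unit vector}\\
\hbox{at distance at least }\delta\hbox{ from the other.}
\end{array}
\end{equation}
Letting $m\to\infty$ along a subsequence, we obtain subspaces $V^1,V^2$ for which \eqref{Apart} holds for all $n\geq0$.

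The Pl\"ucker coordinates of $J^nV^i$ are polynomials in $n$. Hence $J^nV^i$ converges in the Grassmannian as $n\to\infty$, and the limit is $J$-invariant. The invariant subspaces of a Jordan block are totally ordered, so one of the two limits contains the other. This contradicts \eqref{Apart}.
\end{proof}

\section{Appendix}

We verify the criteria for the three classes of systems in Corollary \ref{Special}.

\begin{proof}[Proof of Corollary \ref{Special}]
(1) Uniform complete controllability means that, for some $N$ and $\alpha$, every $\xi\in\R^d$ can be reached from $0$ on every window of length $N$ with controls of norm at most $\alpha\|\xi\|$. For $\omega=(A',B',C')\in\cH$, let $V_N(\omega)$ be the span of the columns of $\Phi_{A'}(0,n+1)B_n'$, $0\leq n<N$. By compactness of $\cH$, uniform complete controllability holds if and only if there is $N$ with $V_N(\omega)=\R^d$ for all $\omega\in\cH$.

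Since $C_n'=I$, each of these columns $b$ occurs in $\cE_N(\omega)$ in products $bc$ where $c$ runs through a basis of the row vectors. So every nonzero invariant subspace contains $V_N(\omega)$. If $V_N(\omega)=\R^d$, the only invariant subspaces are $\{0\}$ and $\R^d$, and some trace $cb$ is nonzero. The list is then effective and nested. If $V_N(\omega)\neq\R^d$, all members induce zero on $\R^d/V_N(\omega)$, and the list is not effective.

(2) The three lower bounds pass to every $\omega\in\cH$. The sum of the members of $\cE_d(\omega)$ is the product of the two matrices whose determinants appear in the statement, so it is invertible. On any quotient $W/W'$ of invariant subspaces $W'\subsetneq W$, some member therefore induces a nonzero map. This member has rank one and trace $C_n'(A_n')^{-1}B_n'\neq0$, so it is a nonzero multiple of an idempotent. Hence the induced map has nonzero trace, and $\cE_d(\omega)$ is effective.

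(3) The hull is a single point, and $E_n^{ij}=A^{-n}E_0^{ij}A^n$. Statement (iii) of Theorem \ref{MainA} fails in each of the following cases:
\begin{itemize}
\item the reachable subspace $W'$ is proper (take $W=\R^d$);
\item the unobservable subspace $W$ is nonzero (take $W'=\{0\}$);
\item $CA^{-1}B=0$ (take $W'=\{0\}$ and $W=\R^d$).
\end{itemize}

Conversely, suppose that none of these occurs. Let $\mathcal S$ be the span of the $E_n^{ij}$ with $n\geq0$. Then $A^{-1}\mathcal SA\subset\mathcal S$, with equality because the dimensions agree. A subspace invariant under both $A$ and $\mathcal S$ either lies in $\ker C$ or contains $\operatorname{im}A^{-1}B$. By observability and controllability it is $\{0\}$ or $\R^d$.

The matrix $A$ permutes the minimal nonzero $\mathcal S$-invariant subspaces. Their sum is therefore $\R^d$, so $\mathcal S$ acts completely reducibly. It also permutes those minimal subspaces on which all elements of $\mathcal S$ have trace zero. If there were one, then $\R^d$ would be a direct sum of such subspaces. This would give $\tr E_0^{ij}=0$ for all $i,j$, that is, $CA^{-1}B=0$.

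By complete reducibility, every quotient $W/W'$ of invariant subspaces $W'\subsetneq W$ contains a copy of a minimal subspace. Some $E_n^{ij}$ has nonzero trace on this copy. Having rank one, it induces zero on the quotient of $W/W'$ by the copy. So its trace on $W/W'$ is nonzero, and (iii) holds.
\end{proof}

\end{document}
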